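# Incentive Design in Unknown Games: The Iterated-Logarithm Price of Information Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner issues linear incentives in a strongly monotone game and sees the social cost and its gradient only at the resulting joint actions. If the game is known, reaching the social optimum to relative accuracy $\varepsilon$ takes $\Theta(\sqrt{\kappa_\Phi}\log(1/\varepsilon))$ rounds, where $\kappa_\Phi$ is the condition number of the social cost. We ask how much longer it takes when the game is unknown. For deterministic planners and any fixed game condition number $\kappa_G>1$, the answer is a factor $\Theta(2^{\log^*\kappa_\Phi})$, where $\log^*$ is the iterated logarithm. The upper bound is attained by a nested social-gradient method, which uses no hypergradients and extends to learning agents. The lower bound holds even if the planner is given every derivative of the response map at each incentive it issues. We also show that the linear dependence of our method on $\kappa_G$ is optimal, with or without hypergradients.

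## I. Introduction

In incentive design, a planner attaches payments to the actions of self-interested agents so that their Nash equilibrium minimizes a social cost. The agents' costs are private, so the planner cannot predict the response to a payment and must experiment. Each experiment is a tariff or toll imposed on a population, which makes the number of rounds a natural measure of effort.

Hypergradient methods [2], [3] differentiate through the equilibrium and need information about the agents' costs. Other approaches use externalities [4] or identify parametric preferences [5]. Vasileiou, Zhang and Zhang [1] showed that, for convergence in strongly monotone games, it suffices to move the incentive along the social cost gradient at the observed action. Their *social-gradient* guarantees are asymptotic. They do not say how many rounds are lost by not knowing the game, or whether hypergradients would recover the loss.

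The closest quantitative work is by Roth, Ullman and Wu [6], who optimize over target actions and find prices for each target in an inner loop. Chandak, Bistritz and Bambos [7] steer an unknown monotone game by a nonexpansive price update. Combining these ideas with Nesterov's method [8] and Halpern's iteration [9] loses a factor $\kappa_G\log\kappa_\Phi$ against a planner who knows the game. Similar logarithms in accelerated proximal methods have proved removable [10], [11], so one might expect a constant loss for fixed $\kappa_G$. We know of no earlier lower bound that excludes this.

This paper shows that the logarithm can be reduced but not removed. First, we nest accelerated loops so that long moves of the target are rare, which replaces $\log\kappa_\Phi$ by $2^{\log^*\kappa_\Phi}$. Second, we prove that this factor, including its base 2, is necessary even with complete local sensitivity information. The lower bound uses resisting oracles [12] and smoothed maxima of affine functions [13]. Its new ingredient is a recursion that nearly doubles the strength of a resisting oracle at an exponential cost in size.

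**Notation.** Norms are Euclidean, $\mathrm DF$ is the Jacobian of $F$, and $u_+=\max\{u,0\}$. The number $\log^*\kappa$ counts the applications of $\log_2$ needed to bring $\kappa$ to at most 1.

## II. Problem Formulation

We use the model of [1] with unconstrained actions. Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\mathbb R$ to minimize $\ell_i(x)+p_ix_i$, where $\ell_i\in C^2$ is private and $p\in\mathbb R^n$ is the incentive. Let $G_0=(\partial_i\ell_i)_i$.

**Assumption 1.** $G_0$ is $\mu_G$-strongly monotone and $L_G$-Lipschitz. We write $\kappa_G=L_G/\mu_G$.

The equilibrium response is then $x^*(p)=G_0^{-1}(-p)$.

**Assumption 2.** The social cost $\Phi$ is $\mu_\Phi$-strongly convex with $L_\Phi$-Lipschitz gradient. We write $\kappa_\Phi=L_\Phi/\mu_\Phi$ and $x^\dagger=\arg\min\Phi$.

The planner knows only these four constants. Starting from $p_0=0$, it issues incentives $p_t$ and observes $x_t=x^*(p_t)$, $\Phi(x_t)$ and $\nabla\Phi(x_t)$. Let $\mathsf R=\mathsf R(\kappa_G,\kappa_\Phi,\varepsilon)$ be the least $t$ such that, in every dimension, some deterministic planner guarantees
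$$\|x_t-x^\dagger\|\le\varepsilon\|x_0-x^\dagger\|$$
on all instances. We compare it with two better-informed planners:

- $\mathsf R^{\rm hyp}$ is the same quantity when the hypergradient $\mathrm Dx^*(p_t)^\top\nabla\Phi(x_t)$ is also observed.
- $\mathsf R^{\rm loc}$ is the same quantity when the germs of $x^*$ at $p_t$ and of $\Phi$ at $x_t$ are observed. These determine all derivatives that exist.

Clearly $\mathsf R^{\rm loc}\le\mathsf R^{\rm hyp}\le\mathsf R$. A planner who knows $G_0$ induces any action in one round, so for large $\kappa_\Phi$ its complexity is the classical $\Theta(\sqrt{\kappa_\Phi}\log(1/\varepsilon))$ [8], [12].

The upper bound also covers agents whose current action $x$ is not at equilibrium.

**Assumption 3.** Holding any incentive $p$ for $t_s$ rounds at least halves $\|x-x^*(p)\|$.

For the current pair $(x,p)$ and a target $y$, define
$$e(y)=\|x-x^*(p)\|+\|x^*(p)-y\|.$$
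Then $\|x-y\|\le e(y)$ and $e(y')\le e(y)+\|y-y'\|$.

**Lemma 1.** Under Assumption 1, for any target $y$ the planner can halve $e(y)$ in $h$ rounds. Here $h=\lceil4\kappa_G\rceil$ if equilibria are observed, and $h=O(t_s\kappa_G\log(2\kappa_G))$ under Assumption 3.

The proof is in the Appendix. We call this procedure a *steering step*. It would solve the problem if $x^\dagger$ were known. The difficulty is that $\Phi$ is revealed only at induced actions.

## III. Nested Social-Gradient Adaptation

An accelerated method moves its target by a long momentum step, and each such move requires many steering steps. Our planner makes these moves rarely and runs a smaller accelerated method between them.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $h$ be as in Lemma 1. For $\varepsilon\le1/2$, a hypergradient-free planner reduces $e(x^\dagger)$ by a factor $\varepsilon$, from any initial state, in $O(h\,2^{\log^*\kappa_\Phi}\sqrt{\kappa_\Phi}\log(1/\varepsilon))$ rounds. In particular, for an absolute constant $C$,
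$$\mathsf R\le C\,\kappa_G\,2^{\log^*\kappa_\Phi}\sqrt{\kappa_\Phi}\,\log(1/\varepsilon).$$

Normalize $L_\Phi=1$ and write $\kappa=\kappa_\Phi$. A *$(\lambda,\beta)$-routine* takes an anchor $y$, interacts with the agents, and returns vectors $w,g$ such that
$$\Phi(w)-\Phi(u)\le\langle g,y-u\rangle-\tfrac\lambda2\|g\|^2+2e_{\rm in}^2-\beta r^2\quad\text{for all }u.\tag{1}$$
Here $e_{\rm in}$ and $e_{\rm out}$ are the values of $e(y)$ before and after the call, and $r=\max\{\|w-y\|,\lambda\|g\|,e_{\rm out}\}$.

Returning $g=\nabla\Phi(x)$ and $w=x-g$ at the current action is a $(\frac14,\frac1{16})$-routine that uses no new round. Indeed, with $e=e(y)$,
$$\Phi(w)-\Phi(u)\le\langle g,x-u\rangle-\tfrac12\|g\|^2\le\langle g,y-u\rangle+e^2-\tfrac14\|g\|^2,$$
and $r^2\le2e^2+2\|g\|^2$.

The next lemma uses the accelerated proximal scheme of [14], [10]. Its output is again a routine, so it can be iterated.

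**Lemma 2.** Suppose a $(\lambda,\beta)$-routine uses $T$ rounds. Let $M\ge2$ and $s$ be integers such that $\eta=2^{-s}$ satisfies $\eta^2\le\beta/(36M^7)$. Then there is a $(\lambda M(M+1)/4,\ \beta/M^7)$-routine that uses at most $M(T+sh)$ rounds.

*Proof.* Put $a_k=\lambda k/2$, $A_k=\lambda k(k+1)/4$ and $w_0=v_0=y$. For $k=1,\dots,M$:

1. Set $y_k=(A_{k-1}w_{k-1}+a_kv_{k-1})/A_k$ and take $s$ steering steps toward $y_k$.
2. Call the given routine at $y_k$ to obtain $w_k,g_k$.
3. Set $v_k=v_{k-1}-a_kg_k$.

Return $w=w_M$ and $g=(y-v_M)/A_M$.

Let $e_k,r_k$ be the values of $e_{\rm in},r$ in call $k$. Add (1) at $w_{k-1}$ with weight $A_{k-1}$ to (1) at $u$ with weight $a_k$. Since $a_k^2\le\lambda A_k$,
$$A_k\Phi(w_k)-A_{k-1}\Phi(w_{k-1})-a_k\Phi(u)\le\tfrac12\|v_{k-1}-u\|^2-\tfrac12\|v_k-u\|^2+A_k(2e_k^2-\beta r_k^2).$$
Summing and dividing by $A_M$ gives
$$\Phi(w)-\Phi(u)\le\langle g,y-u\rangle-\tfrac{A_M}2\|g\|^2+\sum_k\tfrac{A_k}{A_M}(2e_k^2-\beta r_k^2).$$

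Let $\bar r=\max_kr_k$. By induction, $w_k$, $v_k$ and $y_{k+1}$ lie within $kM\bar r$ of $y$. Hence the new routine has $r\le M^2\bar r$, and $e_k\le3\eta M^2\bar r$ for $k\ge2$. Also $e_1\le e_{\rm in}$ and $A_k/A_M\ge M^{-2}$. The last sum is therefore at most
$$2e_{\rm in}^2+18M^5\eta^2\bar r^2-\frac{\beta\bar r^2}{M^2}\le2e_{\rm in}^2-\frac{\beta\bar r^2}{2M^2}\le2e_{\rm in}^2-\frac{\beta r^2}{M^7}.\qquad\blacksquare$$

*Proof of Theorem 1.* Let $S_0=1$, $S_1=64$, and $S_{i+1}=2^{\sqrt{S_i}}$ for $i\ge1$. Let $j$ be the first index with $S_j\ge8\cdot2^j\sqrt\kappa$. The numbers $\omega_i=\sqrt{S_i}/4$ satisfy $\omega_1=2$ and $\omega_{i+1}\ge2^{\omega_i}$, so $j\le\max\{1,\log^*\kappa\}$. Replace $S_j$ by the least multiple of $S_{j-1}$ that is at least $8\cdot2^j\sqrt\kappa$. Then $2S_{j-1}\le S_j\le16\cdot2^j\sqrt\kappa$.

Starting from the gradient routine, apply Lemma 2 for $i=1,\dots,j$ with $M=S_i/S_{i-1}$ and $s_i=\lceil9\log_2S_i\rceil$. Level $i$ has $\beta_i=S_i^{-7}/16$, and $4^{-s_i}\le\beta_i/128$, so the lemma applies. The final routine has $\lambda\ge S_j^2/4^{j+1}\ge16\kappa$. Its number of rounds is at most
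$$S_j\sum_{i=1}^j\frac{s_ih}{S_{i-1}}\le10hS_j\Big(6+\sum_{i=1}^{j-1}S_i^{-1/2}\Big)\le70hS_j.$$

A *cycle* calls this routine at $y$, takes $s_j$ steering steps toward $w$, and makes $w$ the new anchor. It uses at most $80hS_j$ rounds. Put $V=\|y-x^\dagger\|^2+64\kappa\,e(y)^2$. Inequality (1) at $u=x^\dagger$ and strong convexity give
$$\|w-x^\dagger\|^2+2\kappa\beta_jr^2\le V/16.$$
After steering, $e(w)\le2^{1-s_j}r$, so $64\kappa\,e(w)^2\le2\kappa\beta_jr^2$. Each cycle thus divides $V$ by at least 16.

Let $e_0$ be the initial value of $e(x^\dagger)$. Take the initial action as the first anchor and make $s_j$ steering steps toward it, so that $V\le2e_0^2$. After $k$ cycles, $e(x^\dagger)\le\sqrt{2V}\le2\cdot4^{-k}e_0$. $\blacksquare$

## IV. Lower Bounds under Sensitivity Information

Each level of nesting loses a factor 2 in rounds. This section shows that the loss is unavoidable.

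**Theorem 2.** Let $\kappa_\Phi\ge2^{12}$ and $\varepsilon\le1/4$.

(i) For every $\kappa_G>1$ there is $c(\kappa_G)>0$ such that
$$\mathsf R^{\rm loc}\ge c(\kappa_G)\,2^{\log^*\kappa_\Phi}\sqrt{\kappa_\Phi}\,\log(1/\varepsilon).$$

(ii) There is an absolute $c>0$ such that, for $\kappa_G\ge3$ and already for linear $G_0$,
$$\mathsf R^{\rm hyp}\ge c\,\kappa_G\sqrt{\kappa_\Phi}\,\log(1/\varepsilon).$$

Consequently, for each fixed $\kappa_G>1$, all of $\mathsf R$, $\mathsf R^{\rm hyp}$ and $\mathsf R^{\rm loc}$ are $\Theta(2^{\log^*\kappa_\Phi}\sqrt{\kappa_\Phi}\log(1/\varepsilon))$.

Fix $\delta=(\kappa_G-1)/(\kappa_G+1)$. An *adversary* plays $T$ rounds on a growing set of *open* coordinates, initially empty. In round $t$ it receives a query $q_t$ supported on previously opened coordinates. It opens a bounded number of new coordinates $a$, each with a *radius* $\gamma_a>0$ and a smooth *distortion* $N_a$. It also posts finitely many affine functions, called *pieces*. Distortions and pieces depend only on the coordinates open when they are chosen.

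Write $N=(N_a)_a$ and $x_t=q_t+N(q_t)$, and let $f_t$ be the maximum of the pieces posted through round $t$. Let $\mathcal B_t$ be the set of $y$ with $|y_a-x_{t,a}|\le\gamma_a$ on the coordinates open after round $t$, and $y_a=0$ elsewhere. The adversary has *parameters* $(T,\nu,\Delta,\rho)$, with $\rho\le1$, if the following hold for every query sequence.

- **(C1)** Each $N_a$ vanishes near $0$, and near $q_t$ whenever $a$ is opened after round $t$.
- **(C2)** $\|\mathrm DN\|\le\rho\delta$. Every piece $\alpha$ satisfies $\alpha(0)\le0$ and $|\partial_a\alpha|\le\rho\gamma_a$.
- **(C3)** On $\mathcal B_t$, the function $f_t$ strictly exceeds $-\Delta$ and every piece posted after round $t$.
- **(C4)** Some $d$ with $\|d\|^2\le\nu$ satisfies $\langle\nabla\alpha,d\rangle\le-1$ for all pieces $\alpha$.

A *weak* adversary satisfies (C1) only at the stated points, rather than near them. The conditions persist if a run is cut short, since it can be completed with zero queries.

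The copy *scaled by $s>0$* receives $q/s$ and has distortion $sN(q/s)$, radii $s\gamma_a$ and pieces $s^2\alpha(y/s)$. It satisfies (C1)–(C3) with $s^2\Delta$ in place of $\Delta$. Its pieces have slope at most $-s$ along the same $d$.

Three lemmas lead to the theorem. Lemma 3 turns an adversary into a lower bound proportional to $T/\sqrt{\nu\Delta}$. Lemma 4 makes this ratio proportional to $\kappa_G$. Lemma 5 nearly doubles the ratio of a given adversary.

**Lemma 3.** If an adversary has $4\nu\Delta\le\kappa_\Phi$ and $\kappa_\Phi>1$, then
$$\mathsf R^{\rm loc}\ge\frac{T}{4\sqrt{\nu\Delta}}\,\sqrt{\kappa_\Phi}\,\Big\lfloor\log_2\frac1{2\varepsilon}\Big\rfloor.$$
A weak adversary gives the same bound for $\mathsf R^{\rm hyp}$.

*Proof.* Write $\kappa=\kappa_\Phi$ and $k=\lfloor\log_2(1/(2\varepsilon))\rfloor$. Run $r=\lfloor\sqrt{\kappa/(4\nu\Delta)}\rfloor$ copies in succession on disjoint coordinates, lowering the pieces of copy $i$ by $(i-1)\Delta$. This gives an adversary with parameters $(rT,r\nu,r\Delta,\rho)$. It therefore suffices to prove a lower bound of $kT$ whenever $4\nu\Delta\le\kappa$.

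*Step 1: The social cost.* For $l=0,\dots,k-1$, stage $l$ runs a new copy scaled by $s_l=2^{-l}$. Let $F_l$ be the maximum of $0$ and of its pieces raised by $2\Delta s_l^2$. After the last round, open one undistorted coordinate $u$ and set $F_k(u)=(2\Delta s_k^2+s_ku/\sqrt\nu)_+$. For this last stage take $d=-\sqrt\nu$.

Let $y_l^\circ$ minimize $F_l+\|\cdot\|^2/(2\kappa)$. Since $F_l(2\Delta s_ld)=0$, we have $\|y_l^\circ\|\le2\Delta s_l\sqrt\nu$. By optimality, some convex combination $\bar F_l$ of the affine functions active at $y_l^\circ$ has gradient $-y_l^\circ/\kappa$. Pairing this gradient with $d$ shows that the nonconstant pieces have total weight at most $2\Delta\nu/\kappa\le1/2$. Hence
$$\bar F_l\le F_l/2,\qquad\bar F_l(y_l^\circ)=F_l(y_l^\circ)=0.$$
In particular, $|y_k^\circ|=2\Delta s_k\sqrt\nu$. Define
$$f=\max_{0\le l\le k}\Big(F_l+\sum_{i<l}\bar F_i\Big),\qquad\Phi(x)=\min_y\Big\{f(y)+\tfrac12\|x-y\|^2\Big\}+\frac{\|x\|^2}{2(\kappa-1)}.$$
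Then $\Phi$ satisfies Assumption 2 with ratio $\kappa$. We have $f\ge\sum_l\bar F_l$, with equality at $y^\circ=(y_l^\circ)_l$. Thus $y^\circ$ minimizes $f+\|\cdot\|^2/(2\kappa)$, and $x^\dagger=(1-1/\kappa)y^\circ$. Every $x$ that vanishes on the last coordinate therefore satisfies
$$\|x-x^\dagger\|\ge\tfrac{\sqrt3}2\,2^{-k}\|x^\dagger\|>\varepsilon\|x^\dagger\|.\tag{2}$$

*Step 2: Locality.* Consider round $t$ of stage $l$. Obtain $\tilde f$ from $f$ by deleting all later pieces and stages, and let $y$ minimize $\tilde f(y)+\frac12\|x_t-y\|^2$. Since $x_t-y\in\partial\tilde f(y)$, condition (C2) places the stage-$l$ part of $y$ in that copy's box $\mathcal B_t$. Moreover, $y$ vanishes on unopened coordinates.

By (C3), later pieces of stage $l$ are strictly inactive at $y$, and $F_l(y)>\Delta s_l^2$. For $l'>l$,
$$\bar F_l(y)+\sum_{l<i<l'}\bar F_i(0)+F_{l'}(0)\le\tfrac12F_l(y)+\tfrac12\Delta s_l^2<F_l(y).$$
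So $f=\tilde f$ near $y$. The proximal map is continuous, so the germ of $\Phi$ at $x_t$ is determined in round $t$.

*Step 3: The game.* Work in a sufficiently large dimension. Assign to each new coordinate a unit vector orthogonal to all earlier such vectors and to all incentives issued so far. Let $U$ have these vectors as columns. Give the adversary the query $-U^\top p$, replace $f$ by $f(U^\top\cdot)$, and set
$$x^*(p)=-p+UN(-U^\top p).$$
This map is a smooth diffeomorphism. Corresponding increments $x'$ of $x^*$ and $q'$ of $-p$ satisfy $\|x'-q'\|\le\delta\|q'\|$, so
$$\|q'\|\le\frac{\|x'\|}{1-\delta},\qquad2\langle x',q'\rangle\ge\|x'\|^2+(1-\delta^2)\|q'\|^2\ge\frac{2\|x'\|^2}{1+\delta}.$$
Thus $G_0=-(x^*)^{-1}$ satisfies Assumption 1 with ratio $\kappa_G$. It arises from the costs $\ell_i(x)=\int_0^{x_i}G_{0,i}(s,x_{-i})\,ds$.

By (C1), the germ of $x^*$ at each issued incentive is determined in that round. For a weak adversary, the response is still determined. So is the hypergradient, because $U^\top\nabla\Phi$ at the response is supported on open coordinates.

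All replies are therefore consistent with the final instance. The first response is $0$, and all $kT$ responses vanish on the last coordinate. Inequality (2) completes the proof. $\blacksquare$

The next construction uses a shift chain, as in lower bounds for fixed-point iterations [15]. Delaying each step of a convex chain to obtain a product bound follows an idea of [16].

**Lemma 4.** For $\kappa_G\ge3$ there is a weak adversary with linear $N$ and parameters $(m,256,4,1)$, where $m=\lfloor(\kappa_G+1)/2\rfloor$.

*Proof.* Here $\delta\ge1/2$ and $m\le1/(1-\delta)$, so $\delta^m\ge1/4$. In round $t$, open the coordinates up to $m+t$. Use $N_1=0$, $N_a=-\delta q_{a-1}$ and $\gamma_a=\delta^{2m-a}/\sqrt m$, and post
$$\alpha_t(y)=\sum_{a\le m+t}\gamma_ay_a-t/m.$$
The weak form of (C1) and condition (C2) are immediate. At $x_t$ the sum telescopes to $\gamma_{m+t}q_{t,m+t}=0$. On $\mathcal B_t$ we thus have $\alpha_t\ge-\sum_a\gamma_a^2-1\ge-3$, and later pieces differ from $\alpha_t$ by negative constants. For (C4), take $d_a=-16/\sqrt m$ for $a\le m$ and $d_a=0$ otherwise. $\blacksquare$

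An adversary has *size $M$* if $T,\nu,\Delta\in[1,M]$ and every run has $\sup\|N\|\le M$ and $\sum_a\gamma_a^2\le M$.

**Lemma 5.** Let $M\ge100/\delta$ be even, and let $\mathcal A$ be an adversary of size $M$ with $1/2\le\rho\le1-1/M$. Then there is an adversary of size $2^{M^{30}}$ with $\rho'=\rho+1/M$ and
$$\frac{\nu'\Delta'}{T'^2}\le\frac{1+15/M}{4}\cdot\frac{\nu\Delta}{T^2}.$$

*Remark.* We attach copies of $\mathcal A$ to the segments of a convex piecewise linear function of one coordinate, the clock. A query far from the kinks advances only one copy. On average, this lowers the minimum of the function at about a quarter of the original rate, or less. Queries near a kink could do better, but the unknown game blocks them until the same clock value has been tried many times. The kinks are kept away from such values.

*Proof.* Set
$$K=M^3T,\quad E=M^8,\quad H=M^{21},\quad W=M^{22},\quad J=M^{28},$$
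$$\theta=M^{-2J},\qquad P=\theta^{-2},\qquad A_r=M^{15+J-r}\quad(1\le r\le J).$$
The new adversary plays $P$ *phases* of $K$ rounds, so $T'=PM^3T$. Fix a smooth $\sigma$ with $\sigma=0$ on $(-\infty,\frac14]$, $\sigma=1$ on $[\frac12,\infty]$, and $0\le\sigma'\le5$.

*Step 1: Construction.*

**Clock and profile.** In the first round, open an undistorted coordinate $c$ of radius $2\theta M$. Write $z=z(y)=\theta y_c$ and $z_t=z(q_t)$. Each phase has a *profile*
$$\psi(z)=-b-\frac z2+\frac1M\sum_{i=M/2+1}^{M^2}(z-\zeta_i)_+,$$
with $b\ge0$ and nondecreasing *kinks* $\zeta_i\ge0$, all initially zero. Put $\zeta_{M/2}=-\infty$ and $\zeta_{M^2+1}=\infty$.

For $M/2\le i\le M^2$, let $\tau_i=i/M$ and define the *line*
$$\psi_i(z)=-b-\frac z2+\frac1M\sum_{M/2<i'\le i}(z-\zeta_{i'}).$$
It has slope $\tau_i-1$, and $\psi=\max_i\psi_i$. On the possibly empty interval $Z_i=[\zeta_i+W,\zeta_{i+1}-W]$,
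$$\psi=\psi_i,\qquad\psi_{i'}\le\psi-H\quad(i'\ne i).\tag{3}$$
Let $\phi_t$ be a line attaining $\psi(z_t)$. Each round performs the following three operations.

**(a) Walls.** Round $t$ *touches* the integer $j\ge1$ if $|z_t-j|<1$. At the $r$th touch of $j$, for $r\le J$, open a coordinate $(j,r)$ of radius $2E$ with
$$N_{j,r}(q)=A_r\,\sigma(1-|z(q)-j|)\,\sigma(-q_{j,r-1}/A_{r-1}).$$
The last factor is omitted for $r=1$. Post the *wall* $\phi_t(z)-H+Ey_{j,r}$.

**(b) Episodes.** If $z_t\in Z_i$, forward the query to the running *episode* of line $i$, starting one if necessary. An episode is a copy of $\mathcal A$ scaled by $\tau_i$, on its own coordinates. It ends after $T$ forwarded queries or at the end of the phase. Multiply its distortion by the *gate*
$$\sigma(z-\zeta_i-W)\,\sigma(\zeta_{i+1}-W-z).$$
If it is the $l$th episode of line $i$ in this phase, add $\psi_i(z)-(l-1)\tau_i^2\Delta$ to each of its pieces.

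**(c) Guard.** Let $\mathcal E$ be the set of coordinates opened so far by this phase's episodes. In the $r$th round of the phase, open an undistorted coordinate $v$ of radius $2E$ and post the *guard*
$$\phi_t(z)+\rho'\sum_{a\in\mathcal E}\gamma_a\operatorname{sgn}(x_{t,a})\,y_a+Ey_v-3E^2r.$$

**Between phases.** An integer is *spent* if it is $0$ or has been touched at least $J/2$ times. Before each phase, advance each kink by the least amount that puts it at distance at least $W+2$ from all spent integers. After a phase in which line $i$ started $m_i$ episodes, update
$$b\leftarrow b+\Delta m_{M/2}/4,\qquad\zeta_i\leftarrow\zeta_i+1+M\tau_i^2\Delta m_i.$$

A phase has at most $M^3+M^2$ episodes, and $m_i\le M^3$. The last update moves a kink by at most $1+M^7\le W$, and $m_i>0$ implies $\zeta_{i+1}-\zeta_i\ge2W$. Hence the kinks stay ordered. Profiles only decrease, and the updated profile $\psi^+$ satisfies
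$$\psi^+\le\psi-m_i\tau_i^2\Delta\quad\text{on }Z_i.\tag{4}$$

*Step 2: Conditions (C1) and (C2).* All distortions vanish near $0$. Suppose $(j,r)$ is opened after round $t$. If round $t$ does not touch $j$, the first $\sigma$-factor vanishes near $q_t$. Otherwise $r\ge2$ and $(j,r-1)$ was not open before round $t$, so the second factor does.

Suppose an episode opens a coordinate after round $t$. If the episode received $q_t$, or had not yet started, apply (C1) for $\mathcal A$. Otherwise it was running and $z_t\notin Z_i$, so its gate vanishes near $q_t$. This proves (C1).

The bounds on pieces in (C2) follow from $\psi(0)\le0$ and the chosen radii. Without its clock column, the Jacobian of the distortion is block diagonal. Episode blocks have norm at most $\rho\delta$. Wall blocks are weighted shifts of norm at most $5/M\le\rho\delta$.

In the clock column, at most two integers $j$ contribute, with total norm at most $10\theta A_1$. Kinks advance by at least 1 per phase. Hence, at any $z$, at most $2M^2$ pairs of a line and a phase have a gate with nonzero derivative. These pairs carry at most $2M^5$ episodes, each with distortion at most $M^2$, and contribute at most $10\theta M^5$. The column therefore has norm at most $20\theta A_1\le\delta/M$. This proves (C2).

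*Step 3: Condition (C4).* Set $d_c=1/\theta$, use each episode's own $d$ on its coordinates, and put $-3/M^3$ on wall and guard coordinates.

An episode piece has slope at most $(\tau_i-1)-\tau_i=-1$ along $d$. By Cauchy–Schwarz, $\sum_{\mathcal E}\gamma_a|d_a|\le2M^5$. Walls and guards thus have slope at most $M+2M^5-3M^5\le-1$. Each phase opens at most $3K$ wall and guard coordinates, which add at most 1 to $\|d\|^2$. Hence
$$\|d\|^2\le2P+P(M^3+M^2)\nu\le\nu':=(1+2/M)PM^3\nu.\tag{5}$$

*Step 4: The minimum of the profile.* At most $1+4PK/J$ integers are ever spent. A kink only moves forward, so its total movement to avoid them is at most $(2W+4)(1+4PK/J)\le P$. Let $\bar m_i$ count all episodes of line $i$. In the final profile,
$$b=\Delta\bar m_{M/2}/4,\qquad\zeta_i\le(i^2/M)\Delta\bar m_i+2P.$$

Every nonnegative nondecreasing sequence $(\zeta_i)$ satisfies
$$\frac4M\sum_{M/2<i\le M}\zeta_i\le\Big(1+\frac{10}M\Big)\sum_{M/2<i\le M^2}\frac M{i^2}\,\zeta_i.\tag{6}$$
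By linearity, it suffices to check $\zeta_i=\mathbf 1\{i>k\}$ for $M/2\le k<M$. The left side is then $4(1-k/M)$. The sum on the right is at least $M/(k+1)-1/M$. This is at least $1/2$, and it is at least $4(1-k/M)-5/M$ because $1/\tau\ge4(1-\tau)$ for $\tau>0$. These two bounds give (6).

The line $\psi_M$ is constant. By (6) and $\sum_{i>M/2}M/i^2\le2$, the final profile, and hence every profile, satisfies
$$-\psi\le b+\frac1M\sum_{M/2<i\le M}\zeta_i\le\frac{1+10/M}4\Big(\Delta\sum_i\bar m_i+4P\Big)\le\Delta':=\frac{1+12/M}4PM^3\Delta.\tag{7}$$

*Step 5: Condition (C3).* Let $t$ be the $r$th round of its phase, and fix $y\in\mathcal B_t$. Write $z=z(y)$, so that $|z-z_t|\le2\theta^2M\le1/2$. Put $\Lambda=\sum_{\mathcal E}\gamma_a|y_a|$.

Since $y$ vanishes on unopened coordinates, every piece from a later phase is at most $\psi^+(z)$ at $y$. By (7), it suffices to show that $f_t(y)$ exceeds $\psi^+(z)$ and every later piece of the current phase.

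We have $\operatorname{sgn}(x_{t,a})y_a\ge|y_a|-2\gamma_a$, $\sum_{\mathcal E}\gamma_a^2\le2M^6$, and $\phi_t(z)\ge\psi(z)-M$. The current guard therefore gives
$$f_t(y)>\psi(z)+\rho'\Lambda-3E^2(r+1)\ge\psi(z)+\rho'\Lambda-H.\tag{8}$$
So $f_t(y)$ exceeds all later guards and walls of the phase. By (C2) for $\mathcal A$, any episode piece of a line $i'$ in this phase has value at most
$$\psi_{i'}(z)+\rho\Lambda.\tag{9}$$

First, suppose $z_t$ is at distance at least $W+1$ from every kink. Then $z_t,z\in Z_i$ for some $i$, and the gate equals 1 at $z_t$. Let episode $l$ of line $i$ receive the query. The restriction of $y$ lies in that episode's box. By (C3) for $\mathcal A$, the value $f_t(y)$ exceeds the episode's later pieces and also $\psi(z)-l\tau_i^2\Delta$. The latter quantity bounds the pieces of later episodes of line $i$, and by (4) it bounds $\psi^+(z)$. Pieces of the other lines are covered by (3), (8) and (9).

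Second, suppose $z_t$ is at distance less than $W+1$ from a kink. Let $j$ be an integer nearest to $z_t$. Then $j\ge1$, and $j$ was not spent when the phase began. The current touch is thus number $k\le J/2+K\le J$, and $q_{t,(j,k)}=0$.

Let $k'\le k$ be the least index with $q_{t,(j,k')}>-A_{k'}/2$. The $\sigma$-factors of $N_{j,k'}(q_t)$ equal 1, so $x_{t,(j,k')}>M^{15}/2$. The corresponding wall was posted at a clock value within 2 of $z$, under a profile at least $\psi$. Hence
$$f_t(y)\ge\psi(z)-2M-H+E(M^{15}/2-2E)>\psi(z)+MH.$$
Use this bound if $\Lambda\le MH$, and use (8) otherwise. In both cases $f_t(y)>\psi(z)+\rho\Lambda$, which bounds both (9) and $\psi^+(z)$. This proves (C3).

*Step 6: Size.* The new distortion has squared norm at most $4A_1^2+2PM^7$. The squared radii sum to at most $1+P(2M^6+12M^{20})$. These quantities and $T',\nu',\Delta'$ are all at most $M^{5J}\le2^{M^{30}}$. Multiplying (5) and (7) gives the claimed ratio. $\blacksquare$

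*Proof of Theorem 2.* Part (ii) follows from Lemmas 3 and 4.

For (i), start with the adversary that opens one undistorted coordinate $a$ of radius 2 and posts $y_a$. Its parameters are $(1,1,3,\frac12)$. Fix an even $M_0\ge100/\delta$ and put $M_{j+1}=2^{M_j^{30}}$. Since $\sum_j1/M_j\le1/50$, Lemma 5 can be applied indefinitely. It yields adversaries of size $M_j$ with
$$\nu_j\Delta_j/T_j^2\le6\cdot4^{-j}.$$

Choose the largest $j$ with $4M_j^2\le\kappa_\Phi$, or $j=0$ if there is none. Lemma 3 gives $\mathsf R^{\rm loc}\ge c\,2^j\sqrt{\kappa_\Phi}\log(1/\varepsilon)$ for an absolute $c>0$. The numbers $u_i=M_i^{31}$ satisfy $u_{i+1}\le2^{u_i}$ and $\kappa_\Phi\le u_{j+1}$. Hence $j\ge\log^*\kappa_\Phi-1-\log^*u_0$, where $u_0$ depends only on $\kappa_G$. $\blacksquare$

## V. Examples

The factor $2^{\log^*\kappa_\Phi}$ grows too slowly to show in simulation: four levels of nesting cover all $\kappa_\Phi\le2^{498}$. We give two analytical examples instead.

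### A. The Discretized Social-Gradient Flow

Consider the Euler step $p_{t+1}=p_t+(\mu_G/L_\Phi)\nabla\Phi(x_t)$ for the flow of [1]. Strong monotonicity gives $\langle\nabla\Phi(x_t),x_{t+1}-x_t\rangle\le-L_\Phi\|x_{t+1}-x_t\|^2$. Hence
$$\Phi(x_t)-\Phi(x_{t+1})\ge\frac{L_\Phi}2\|x_{t+1}-x_t\|^2\ge\frac{\|\nabla\Phi(x_t)\|^2}{2L_\Phi\kappa_G^2}.$$
This guarantees accuracy $\varepsilon$ in $O(\kappa_G^2\kappa_\Phi\log(\kappa_\Phi/\varepsilon))$ rounds. With the same observations, Theorem 1 replaces $\kappa_G^2\kappa_\Phi$ by its square root times $2^{\log^*\kappa_\Phi}$.

### B. Gradient-Playing Agents

Suppose the agents update $x\leftarrow x-(\mu_G/L_G^2)(G_0(x)+p)$. This contracts the distance to $x^*(p)$ by $(1-\kappa_G^{-2})^{1/2}$, so Assumption 3 holds with $t_s=\lceil2\kappa_G^2\rceil$. Theorem 1 then gives the same dependence on $\kappa_\Phi$ and $\varepsilon$ as under equilibrium observation.

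## VI. Concluding Remarks

For any fixed $\kappa_G>1$, not knowing the game multiplies the number of rounds by $\Theta(2^{\log^*\kappa_\Phi})$. Hypergradients and higher sensitivities do not remove this factor, and a planner using only actions and social gradients attains it.

Several questions remain. The bounds are tight in each condition number separately, but we have not proved that the full product $\kappa_G2^{\log^*\kappa_\Phi}$ is necessary when both grow. The lower bounds concern deterministic planners in high dimension, and randomization might help. The hard games are smooth, but our construction does not bound the Lipschitz constant of $\mathrm DG_0$ uniformly in $\varepsilon$. Finally, we have not treated active action constraints.

## Appendix: Proof of Lemma 1

We use the following theorem of Lieder [9]. If $\mathcal T$ is a nonexpansive map of a Hilbert space with fixed point $\bar p$, then the iterates
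$$p^{i+1}=\tfrac1{i+2}\,p^0+\tfrac{i+1}{i+2}\,\mathcal T(p^i)\tag{10}$$
satisfy $\|p^k-\mathcal T(p^k)\|\le2\|p^0-\bar p\|/(k+1)$.

Assumption 1 gives $\langle p-p',x^*(p)-x^*(p')\rangle\le-\mu_G\|x^*(p)-x^*(p')\|^2$. Thus $x^*$ is $1/\mu_G$-Lipschitz and, as in [7], the map
$$\mathcal T(p)=p+2\mu_G(x^*(p)-y)$$
is nonexpansive. Its fixed point is $\bar p=-G_0(y)$.

Let $p^0$ be the current incentive, $e=e(y)$ and $k=\lceil4\kappa_G\rceil$. Since $\|p^0-\bar p\|\le L_Ge$, iteration (10) gives $\|x^*(p^k)-y\|\le e/4$. This proves the claim when equilibria are observed.

Under Assumption 3, hold each of $p^0,\dots,p^k$ for $t_s\lceil\log_2(32k^2)\rceil$ rounds. In (10), use the last observed action $x^i$ in place of $x^*(p^i)$. We claim that $\|x^i-x^*(p^i)\|\le\xi:=e/(16k)$ for all $i\le k$.

This is clear for $i=0$. If it holds through $i$, nonexpansiveness keeps $p^0,\dots,p^{i+1}$ within $L_Ge+2\mu_Gk\xi\le2L_Ge$ of $\bar p$. Hence $\|x^*(p^{i+1})-x^*(p^i)\|\le ke$, and the next tracking error is at most $(\xi+ke)/(32k^2)\le\xi$.

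By nonexpansiveness again, $p^k$ is within $2\mu_Gk\xi$ of the exact iterate. The final value of $e(y)$ is therefore at most $e/4+2k\xi+\xi\le e/2$. $\blacksquare$
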